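\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{prot}[thrm]{Proposition}
\newtheorem{corl}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfnt}[thrm]{Definition}
\newtheorem{exa}[thrm]{Example}
\newcommand{\I}{\mathbb{I}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\dd}{{\rm d}}

\begin{document}
\title{\bf On removable sets for the $2$-increasing property of bivariate quasi-copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pointwise supremum of the copulas with a given curvilinear section is a quasi-copula that is $2$-increasing away from the curve. Call a closed subset of the unit square removable if every quasi-copula that is locally $2$-increasing away from it is a copula. We prove that a closed set is removable if and only if it can be covered by finitely many non-overlapping axis-parallel rectangles whose shorter sides have arbitrarily small sum. This follows from an exact formula for the least volume of a rectangle. A closed set of $\sigma$-finite length is removable exactly when every copula gives it mass zero, but this equivalence fails for a closed set of Hausdorff dimension one. Finally, all sections along the graph of an increasing bijection $\phi$ admit a greatest copula if and only if $\phi'=0$ almost everywhere.

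{\it Keywords:} Copula, Quasi-copula, Removable set, Curvilinear section, Alternating sign matrix
\end{abstract}

\section{Introduction}

A dependence model is often assembled from pieces, with different copulas used on different parts of the unit square. Bounds under partial information tend to have the same piecewise form. It is usually easy to see that the assembled function is a quasi-copula and is $2$-increasing inside each piece. The difficulty is to exclude negative mass on the set where the pieces meet.

This difficulty has been studied for splices along the diagonal~\cite{NQRU08}, for rectangular patchworks~\cite{DSS09} and for splices along an increasing curve~\cite{JDHD21}. Extending the diagonal case treated by Kokol Bukov\v{s}ek et al.~\cite{KMS24}, Ouyang, Sun and Zhang~\cite{OSZ24} showed that the pointwise supremum of the copulas with a given curvilinear section is a splice of two copulas, and they determined when it is a copula. In these works the shape of the seam is fixed, and any condition is imposed on the functions being joined. Negative mass has also been studied for its own sake. The volume of a rectangle under a quasi-copula is at least $-1/3$~\cite{NQRU02}, every finite signed mass pattern occurs after rescaling~\cite{OS24}, and a quasi-copula need not induce a signed measure~\cite{FRU11,S24}.

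We ask a question about the seam alone: \emph{for which closed sets is every quasi-copula that is locally $2$-increasing off the set a copula?} We call such sets removable. The corresponding question is classical for bounded analytic functions~\cite{T03} and has been considered for convex functions~\cite{PR14}. To our knowledge it has not been raised for copulas.

The answer is given by a covering quantity $\kappa(S)$, the infimum of the sum of the shorter sides of finitely many \emph{non-overlapping} rectangles covering $S$. A closed set is removable if and only if $\kappa(S)=0$. If overlaps are allowed, the same infimum is, by Kellerer's duality theorem~\cite{K84}, the largest mass that a copula can put on $S$, recently studied by C\^ot\'e and Wang~\cite{CW26}. One may therefore expect the removable sets to be those that are null for all copulas. We prove this for closed sets of $\sigma$-finite length, and show that it fails just beyond that class.

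Section~\ref{Sec-Pre} fixes the notation. In Section~\ref{Sec-Formula} we compute the least volume of a rectangle when negative mass is confined to a given closed set. Section~\ref{Sec-Rem} characterizes the removable sets, as well as the sets on which a quasi-copula can fail to be $2$-increasing. Section~\ref{Sec-Null} compares removable sets with null sets. In Section~\ref{Sec-Curve} we return to curvilinear sections, find the curves along which a greatest copula always exists, and answer a question left open in~\cite{OSZ24}.

\section{Preliminaries}\label{Sec-Pre}

This section collects the notions and the known results that we use. Put $\I=[0,1]$, and let $\lambda$ and $\lambda_2$ be Lebesgue measure on $\I$ and $\I^2$. Open sets are open relative to $\I^2$. A \emph{rectangle} is a set $R=[a,b]\times[c,d]\subseteq\I^2$, possibly degenerate. We write
\[
w(R)=\min\{b-a,\,d-c\},\qquad \rho(R)=\min\{a,\,c,\,1-b,\,1-d,\,1-(b-a)-(d-c)\}.
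\]
Note that $\rho(R)$ is negative for large rectangles. Rectangles are \emph{non-overlapping} if their interiors are pairwise disjoint.

\begin{dfnt}\cite{N06}
A \emph{quasi-copula} is a function $Q\colon\I^2\to\I$ that is increasing and $1$-Lipschitz in each variable and satisfies $Q(x,0)=Q(0,x)=0$ and $Q(x,1)=Q(1,x)=x$. The \emph{volume} of $R=[a,b]\times[c,d]$ is
\[
V_Q(R)=Q(b,d)-Q(b,c)-Q(a,d)+Q(a,c).
\]
$Q$ is \emph{$2$-increasing} on a set if all rectangles in that set have nonnegative volume. It is a \emph{copula} if it is $2$-increasing on $\I^2$.
\end{dfnt}

We denote by $\CC$ the set of copulas and by $\mu_C$ the probability measure of $C\in\CC$. The quasi-copulas form a convex set that is compact in the uniform norm. Each of them satisfies
\begin{equation}\label{eq-basic}
|V_Q(R)|\le w(R)\qquad\text{and}\qquad V_Q(R)\ge-\rho(R).
\end{equation}
Indeed, $V_Q(R)$ is the difference of $Q(b,d)-Q(b,c)$ and $Q(a,d)-Q(a,c)$. Both lie in $[0,d-c]$, the first is at least $b+d-1-c$, and the second is at most $a$. These facts and their mirror images give~\eqref{eq-basic}.

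\begin{dfnt}
The \emph{negative set} $N(Q)$ of a quasi-copula $Q$ consists of the points every neighbourhood of which contains a rectangle of negative volume. For a closed set $S\subseteq\I^2$, let $\QQ(S)$ be the set of quasi-copulas with $N(Q)\subseteq S$. We call $S$ \emph{removable} if $\QQ(S)=\CC$.
\end{dfnt}

The set $N(Q)$ is closed. By compactness and additivity of the volume, $Q\in\QQ(S)$ if and only if $V_Q(R)\ge0$ for all rectangles $R$ disjoint from $S$. Hence $\QQ(S)$ is convex and compact. By continuity, a member of $\QQ(S)$ is $2$-increasing on every rectangle whose interior misses $S$.

A \emph{line} of a matrix is a row or a column. A matrix with entries in $\{0,1,-1\}$ is \emph{alternating} if the nonzero entries of each line alternate in sign. It is an \emph{alternating sign matrix} (ASM) if, moreover, every line has sum $1$. We identify the positions of an $n\times n$ matrix with the closed cells of the grid of mesh $1/n$ in $\I^2$, columns being vertical. Given an ASM $B$ of order $n$, spread the mass $B_z/n$ uniformly over each cell $z$. Since all partial line sums are $0$ or $1$, the resulting distribution function $Q_B$ is a quasi-copula (cf.~\cite{AST08}).

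For a closed set $S$ put $\gamma(S)=\sup_{C\in\CC}\mu_C(S)$. Kellerer's theorem~\cite{K84}, in the form of~\cite[Proposition~6]{CW26}, states that
\begin{equation}\label{eq-Kel}
\gamma(S)=\inf\{\lambda(X)+\lambda(Y)\mid X,Y\text{ Borel},\ S\subseteq(X\times\I)\cup(\I\times Y)\}.
\end{equation}
If $\gamma(S)=0$, then $X$ and $Y$ can be taken to be null: choose pairs $(X_j,Y_j)$ with summable measures and pass to $\limsup X_j$ and $\limsup Y_j$.

Finally, let $\Phi$ be the set of increasing bijections of $\I$, and let $L_\phi$ be the graph of $\phi\in\Phi$. The curvilinear sections $t\mapsto C(t,\phi(t))$ of copulas form the set $\Delta_\phi$ of functions $\Gamma$ such that $\Gamma$ and ${\rm id}+\phi-\Gamma$ are increasing and
\[
\max\{0,t+\phi(t)-1\}\le\Gamma(t)\le\min\{t,\phi(t)\}.
\]
Let $\CC_\Gamma$ be the set of copulas with section $\Gamma$, and let $\bar C_\Gamma$ be its pointwise supremum. Then $\CC_\Gamma$ has a greatest element if and only if $\bar C_\Gamma$ is a copula. The \emph{$\phi$-splice} of two members of $\CC_\Gamma$ equals one of them below $L_\phi$ and the other above it. Write $\hat\Gamma={\rm id}-\Gamma$ and $\tilde\Gamma=\phi-\Gamma$, and let $\VV_s^t$ denote total variation on $[s,t]$.

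\begin{thrm}\label{thrm-OSZ}{\rm\cite[Sections 3 and 4]{OSZ24}}
Let $\phi\in\Phi$ and $\Gamma\in\Delta_\phi$. Then $\bar C_\Gamma$ is the $\phi$-splice of two members of $\CC_\Gamma$. It is a copula if and only if it gives nonnegative volume to $[s,t]\times[\phi(s),\phi(t)]$ for all $s<t$. This volume is the largest of the numbers
\begin{align*}
v_1&=\Gamma(s)+\Gamma(t)-s-\phi(s),\\
v_2&=\tfrac12\big(\VV_s^t(\hat\Gamma)-\hat\Gamma(s)-\hat\Gamma(t)\big),\\
v_3&=\tfrac12\big(\VV_s^t(\tilde\Gamma)-\tilde\Gamma(s)-\tilde\Gamma(t)\big),\\
v_4&=\tfrac12\big(\VV_s^t(\hat\Gamma)+\VV_s^t(\tilde\Gamma)-(t-s)-(\phi(t)-\phi(s))\big).
\end{align*}
\end{thrm}

\section{Representation of the least volume of a rectangle over $\QQ(S)$}\label{Sec-Formula}

In this section we introduce $\kappa$ and prove a min-max lemma for its discrete counterpart. A passage to the limit then gives the minimum of $V_Q(R)$ over $Q\in\QQ(S)$.

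\begin{dfnt}
An \emph{admissible cover} of a set $S\subseteq\I^2$ is a finite family of non-overlapping rectangles $R_1,\dots,R_m$ whose union contains $S$. Its \emph{cost} is $\sum_i w(R_i)$. We denote by $\kappa(S)$ the infimum of the costs of all admissible covers of $S$.
\end{dfnt}

The set function $\kappa$ is monotone and is at most $1$. It vanishes on the boundary of $\I^2$. It also vanishes on any compact set whose projection on one of the axes is null, since such a set lies in finitely many disjoint parallel strips of small total width.

\begin{lemm}\label{lemm-kappa}
Let $S\subseteq\I^2$.
\begin{itemize}
\item[\rm(i)] If $R_1,\dots,R_m$ is an admissible cover of $S$, then $\kappa(S)\le\sum_i\kappa(S\cap R_i)$.
\item[\rm(ii)] If $S$ is closed and $\mu$ is a nonnegative Borel measure with $\mu(R)\le w(R)$ for all rectangles $R$, then $\mu(S)\le\kappa(S)$. In particular, $\gamma(S)\le\kappa(S)$.
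\item[\rm(iii)] For every $\epsilon>0$ there is an open set $U\supseteq S$ with $\kappa(U)<\kappa(S)+\epsilon$.
\item[\rm(iv)] If both sides of a rectangle $P$ are at most $\ell$, then $\kappa(S\cup P)\le\kappa(S)+3\ell$.
\end{itemize}
\end{lemm}
\begin{proof}
(i) Intersect an admissible cover of $S\cap R_i$ with $R_i$, and take the union over $i$.

(ii) This follows from the subadditivity of $\mu$.

(iii) Let $R_1,\dots,R_m$ be an admissible cover of $S$. Draw the straight lines through the sides of the $R_i$, together with their parallels at distance $\delta$. They cut $\I^2$ into at most $(12m+1)^2$ cells. Add to the cover every cell $P$ with $w(P)\le\delta$ that lies in no $R_i$. The new family is an admissible cover of a neighbourhood of $S$, and the cost has grown by at most $(12m+1)^2\delta$.

(iv) Let $P=K\times K'$ and take an admissible cover of $S$. Keep the members that do not overlap $P$. Suppose that a member $R=J\times J'$ overlaps $P$ and that $w(R)=\lambda(J)$. Replace $R$ by its parts to the left and to the right of $P$, of full height $J'$, and by its parts below and above $P$, with base $J\cap K$. The horizontal sides of these parts add up to at most $\lambda(J)$, unless both of the last two parts are present. In that case they add up to $\lambda(J)+\lambda(J\cap K)$, and $J'\supseteq K'$. The intervals $J\cap K$ arising in this case do not overlap, because the members of the cover do not. So the total increase of the cost is at most $\ell$.

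The other members that overlap $P$ have $w(R)=\lambda(J')$ and are treated symmetrically. Finally add $P$ to the cover.
\end{proof}

Now consider a finite rectangular array of cells. A \emph{bar} is a set of consecutive cells in one line. For a set $T$ of cells, let $\tau(T)$ be the least number of pairwise disjoint bars whose union contains $T$. A \emph{padded ASM of order $k$} is a matrix that becomes an ASM of order $k$ when its zero lines are deleted. The zero matrix has order $0$.

The next lemma resembles K\H{o}nig's theorem, with disjoint bars in place of lines and ASMs in place of permutation matrices. Network flow methods for alternating matrices with bounded entries were developed in much greater generality by Borsik et al.~\cite{BFMT25}, and the first step of the proof is an instance of that approach.

\begin{lemm}\label{lemm-ASM}
Let $k\ge0$ be an integer. The array carries a padded ASM of order $k$ with all its entries $+1$ in $T$ if and only if $k\le\tau(T)$.
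\end{lemm}
\begin{proof}
Call a matrix \emph{feasible} if it is alternating and all its entries $+1$ lie in $T$. A feasible matrix has sum at most $1$ on each bar and is nonpositive off $T$. Its total sum is therefore at most $\tau(T)$, which proves necessity.

Deleting a cell from $T$ lowers $\tau(T)$ by at most $1$. To prove sufficiency we may thus assume that $k=\tau(T)$.

\emph{Step 1: some feasible matrix has total sum $\tau(T)$.} We form a network with a source, a sink and two nodes $z^v,z^h$ for each cell $z$. For each column, a directed path starts at the source and visits the nodes $z^v$ of that column from bottom to top. For each row, a directed path visits the nodes $z^h$ of that row from left to right and ends at the sink. All these arcs have capacity $1$. We add arcs of infinite capacity from $z^h$ to $z^v$ for every $z$, and from $z^v$ to $z^h$ for $z\in T$.

Let $X$ be the source side of a cut of finite capacity, and put
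\[
E=\{z\mid z^v\notin X\},\qquad F=\{z\mid z^h\in X\}.
\]
No infinite arc leaves $X$, so $E\cap F=\emptyset$ and $T\subseteq E\cup F$. Split $E$ into maximal vertical bars and $F$ into maximal horizontal bars. The column arc entering the lowest cell of such a vertical bar leaves $X$. So does the row arc going out of the last cell of such a horizontal bar. Hence the cut has capacity at least $\tau(T)$.

By the max-flow min-cut theorem there is an integral flow of value at least $\tau(T)$. Let $A_z$ be the net flow from $z^v$ to $z^h$. Along any line, the entries of $A$ are the successive differences of a sequence of zeros and ones, so $A$ is alternating. Also $A_z\le0$ for $z\notin T$, and the total sum of $A$ is the value of the flow. This sum is then exactly $\tau(T)$.

\emph{Step 2: reduction to a padded ASM.} Among the feasible matrices of sum $\tau(T)$, let $A$ have the fewest nonzero entries. Call the first and the last nonzero entry of a line its \emph{ends}. It suffices to show that all ends are $+1$.

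Suppose that some line has an end $-1$, at the cell $z_0$. In every line, group the nonzero entries into disjoint pairs of successive ones, leaving only ends unpaired. Do this so that $z_0$ is unpaired in the line just mentioned. The pairs are the edges of a graph of maximal degree at most $2$, in which $z_0$ has degree at most $1$. The component of $z_0$ is thus a path, and its entries are $-1,+1,-1,\dots$ in this order.

Replace these entries by zeros. Each line loses only whole pairs and ends, so the matrix remains feasible. Its sum does not decrease, and it has fewer nonzero entries. This is a contradiction.
\end{proof}

We can now prove the formula on which the rest of the paper is based.

\begin{thrm}\label{thrm-formula}
For every closed set $S\subseteq\I^2$ and every rectangle $R$,
\[
\min_{Q\in\QQ(S)}V_Q(R)=-\min\{\kappa(S\cap R),\,\rho(R)\}.
\]
\end{thrm}
\begin{proof}
\emph{Lower bound:} Let $Q\in\QQ(S)$ and let $R_1,\dots,R_m$ be an admissible cover of $S\cap R$. We may assume that $R_i\subseteq R$. The straight lines through the sides of the $R_i$ cut $R$ into cells. Call a cell \emph{free} if it lies in no $R_i$. Then
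\begin{equation}\label{eq-free}
V_Q(R)=\sum_{i=1}^mV_Q(R_i)+\sum_{P\text{ free}}V_Q(P).
\end{equation}
The interior of a free cell misses $S$, so the last sum is nonnegative. By~\eqref{eq-basic} we get $V_Q(R)\ge-\kappa(S\cap R)$, and also $V_Q(R)\ge-\rho(R)$.

\emph{Attainment:} Let $R=[a,b]\times[c,d]$ and $r=\min\{\kappa(S\cap R),a,c,1-b,1-d\}$. In the grid of mesh $1/n$, the cells meeting $R$ form a block with $n_1$ columns and $n_2$ rows. Let $T$ be the set of cells meeting $S\cap R$, and put $k=\max\{0,\lfloor nr\rfloor-1\}$. There are at least $k$ lines of cells on each of the four sides of the block. Moreover $\tau(T)\ge n\kappa(S\cap R)\ge k$, because disjoint bars are non-overlapping rectangles with shorter side $1/n$.

By Lemma~\ref{lemm-ASM}, the block carries a padded ASM $A$ of order $k$ whose entries $+1$ lie in $T$. We build an $n\times n$ matrix $B_n$ in three stages.
\begin{itemize}
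\item[(a)] Put $-A$ in the block.
\item[(b)] In each nonzero column of $A$, put one entry $+1$ below the block and one above it, using $2k$ distinct rows. In each nonzero row of $A$, put one entry $+1$ to the left of the block and one to its right, using $2k$ distinct columns.
\item[(c)] There remain $n-3k$ zero columns and $n-3k$ zero rows, of which $n_1-k$ and $n_2-k$ meet the block. Put on them a permutation matrix with as few ones in the block as possible, namely $\max\{0,n_1+n_2+k-n\}$.
\end{itemize}
Then $B_n$ is an ASM, its entries $-1$ lie in $T$, and its sum over the block is $\max\{-k,n_1+n_2-n\}$.

Let $Q$ be the uniform limit of a subsequence of $(Q_{B_n})$. A rectangle disjoint from $S$ meets no cell of $T$ when $n$ is large, so $Q\in\QQ(S)$. The vertices of the block converge to those of $R$. Hence
\[
V_Q(R)=\max\{-r,\,(b-a)+(d-c)-1\}=-\min\{\kappa(S\cap R),\rho(R)\}.\qedhere
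\]
\end{proof}

\begin{exa}
Lemma~\ref{lemm-kappa}(ii), applied to the uniform measure of mass $w(R)$ on $R$, gives $\kappa(R)=w(R)$. For $S=\I^2$ the least volume of $R$ is therefore $-\min\{w(R),\rho(R)\}$. It is smallest for $R=[\frac13,\frac23]^2$, which recovers the bound $-1/3$ of~\cite{NQRU02}.
\end{exa}

\section{Characterization of removable sets and of negative sets}\label{Sec-Rem}

We first deduce the criterion for removability. Up to absolute constants, $\kappa(S)$ also measures how far the members of $\QQ(S)$ can be from copulas.

\begin{thrm}\label{thrm-rem}
A closed set $S\subseteq\I^2$ is removable if and only if $\kappa(S)=0$. More precisely,
\[
\frac{\kappa(S)}{32}\le\max_{Q\in\QQ(S)}\ \min_{C\in\CC}\|Q-C\|_\infty\le6\kappa(S).
\]
\end{thrm}
\begin{proof}
\emph{Left inequality:} Put $r=\kappa(S)/8$. Cut $\I^2$ into the four quarters of $[r,1-r]^2$ and four rectangles with shorter side $r$. By Lemma~\ref{lemm-kappa}(i), some quarter $R$ satisfies $\kappa(S\cap R)\ge(\kappa(S)-4r)/4=r$. Also $\rho(R)=r$. Theorem~\ref{thrm-formula} gives $Q\in\QQ(S)$ with $V_Q(R)=-r$. Every copula differs from $Q$ by at least $r/4$ at some vertex of $R$.

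\emph{Right inequality:} We may assume that $\kappa(S)<1$. Let $Q\in\QQ(S)$, and take an admissible cover of $S$ of cost $k<1$. With the free cells of $\I^2$ defined as in~\eqref{eq-free}, put
\[
H(x,y)=\sum_{P\text{ free}}V_Q\big(P\cap([0,x]\times[0,y])\big),
\]
where the empty set has volume $0$. The function $H$ is continuous and $2$-increasing, and it vanishes when $x=0$ or $y=0$. By~\eqref{eq-basic}, $\|H-Q\|_\infty\le k$. In particular $|H(1,1)-1|\le k$.

Thus $G=H/H(1,1)$ is a distribution function with $\|G-H\|_\infty\le k$ and $\|G-Q\|_\infty\le2k$. Its margins $G_1,G_2$ are within $2k$ of the identity. By Sklar's theorem, $G(x,y)=C(G_1(x),G_2(y))$ for a copula $C$. Hence $\|C-G\|_\infty\le4k$ and $\|C-Q\|_\infty\le6k$. Now let $k$ tend to $\kappa(S)$.
\end{proof}

Next we determine which sets occur as negative sets. We need an approximation lemma, whose proof is a rectangular patchwork in the sense of~\cite{DSS09}.

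\begin{lemm}\label{lemm-patch}
Let $Q\in\QQ(S)$ be $2$-increasing on a square $B$, and let $\epsilon>0$. There are $\tilde Q\in\QQ(S)$ and $L>0$ such that $\|\tilde Q-Q\|_\infty\le\epsilon$ and $V_{\tilde Q}(R)\le L\lambda_2(R)$ for all rectangles $R\subseteq B$.
\end{lemm}
\begin{proof}
Cut $B$ into equal squares of side at most $\epsilon$. On each such square $P=[x_1,x_2]\times[y_1,y_2]$ with $V_Q(P)>0$, put
\[
\tilde Q(x,y)=Q(x,y_1)+Q(x_1,y)-Q(x_1,y_1)+\frac{u(x)v(y)}{V_Q(P)},
\]
where $u(x)=V_Q([x_1,x]\times[y_1,y_2])$ and $v(y)=V_Q([x_1,x_2]\times[y_1,y])$. Put $\tilde Q=Q$ elsewhere.

We have $\tilde Q=Q$ on the boundary of $P$. A horizontal increment of $\tilde Q$ in $P$ is a convex combination of the corresponding increments of $Q$ on the lower and upper sides of $P$, and similarly for vertical increments. So $\tilde Q$ is a quasi-copula within $\epsilon$ of $Q$.

The functions $u$ and $v$ are increasing and $1$-Lipschitz. Hence $0\le V_{\tilde Q}(R)\le\lambda_2(R)/V_Q(P)$ for $R\subseteq P$, which gives $L$. Finally, $\tilde Q$ is $2$-increasing on $B$ and equals $Q$ outside the interior of $B$. Splitting rectangles along the sides of $B$ shows that $\tilde Q\in\QQ(S)$.
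\end{proof}

\begin{thrm}\label{thrm-neg}
A closed set $S\subseteq\I^2$ is the negative set of some quasi-copula if and only if $\kappa(S\cap U)>0$ for every open set $U$ that meets $S$.
\end{thrm}
\begin{proof}
\emph{Necessity:} If $S=N(Q)$ meets $U$, then $U$ contains a rectangle $R$ with $V_Q(R)<0$. Theorem~\ref{thrm-formula} gives $\kappa(S\cap U)\ge\kappa(S\cap R)>0$.

\emph{Sufficiency:} Let $B\subseteq\,]0,1[^2$ be a square with rational vertices whose interior meets $S$. We claim that for every $K>0$ there are $Q'\in\QQ(S)$ and a square $R\subseteq B$ with
\begin{equation}\label{eq-dense}
V_{Q'}(R)<-K\lambda_2(R).
\end{equation}
Cut $B$ into $n^2$ equal squares, of side $\ell$. For large $n$ each of them satisfies $\kappa(S\cap R)\le\ell\le\rho(R)$. By Theorem~\ref{thrm-formula}, it suffices to find one with $\kappa(S\cap R)>K\lambda_2(R)$. There are two cases.
\begin{itemize}
\item[(a)] $\lambda_2(S\cap B)=0$. The total area of the small squares that meet $S$ tends to $0$ as $n\to\infty$. By Lemma~\ref{lemm-kappa}(i), the numbers $\kappa(S\cap R)$ for these squares add up to at least $\kappa(S\cap B)>0$. So one of them is as required when $n$ is large.
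\item[(b)] $\lambda_2(S\cap B)=\alpha\lambda_2(B)$ with $\alpha>0$. Some small square has $\lambda_2(S\cap R)\ge\alpha\lambda_2(R)$. Apply Lemma~\ref{lemm-kappa}(ii) to the restriction of $\lambda_2/\ell$ to $R$. It gives $\kappa(S\cap R)\ge\alpha\lambda_2(R)/\ell$, which suffices when $n$ is large.
\end{itemize}

Let $\mathcal F_B$ be the closed set of those $Q\in\QQ(S)$ that are $2$-increasing on $B$. Given $Q\in\mathcal F_B$ and $0<\epsilon<1$, take $\tilde Q$ and $L$ from Lemma~\ref{lemm-patch}, and take $Q'$ from~\eqref{eq-dense} with $K=L/\epsilon$. Then $(1-\epsilon)\tilde Q+\epsilon Q'$ belongs to $\QQ(S)\setminus\mathcal F_B$ and is within $2\epsilon$ of $Q$. So $\mathcal F_B$ is nowhere dense in $\QQ(S)$.

By Baire's theorem, some $Q\in\QQ(S)$ lies in none of the countably many sets $\mathcal F_B$. Then $N(Q)$ meets every such $B$, and hence contains the closure of $S\,\cap\,]0,1[^2$. This closure is $S$, by the hypothesis and because $\kappa$ vanishes on the boundary of $\I^2$.
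\end{proof}

The union of two admissible covers need not be admissible, so the following consequence is not evident from the definition of $\kappa$.

\begin{corl}\label{corl-union}
A closed set contained in a countable union of closed removable sets is removable.
\end{corl}
\begin{proof}
Let $S\subseteq\bigcup_jK_j$ with $K_j$ closed and removable, and let $Q\in\QQ(S)$. If $N(Q)\ne\emptyset$, Baire's theorem gives an open set $U$ and an index $j$ with $\emptyset\ne N(Q)\cap U\subseteq K_j$. Since $\kappa(K_j)=0$, this contradicts Theorem~\ref{thrm-neg}.
\end{proof}

\begin{exa}
Let $K\subseteq\I$ be a compact null set. Then $(K\times\I)\cup(\I\times K)$ is removable, although it can have Hausdorff dimension $2$. A segment that is not parallel to an axis is the negative set of a quasi-copula, by Lemma~\ref{lemm-kappa}(ii) and Theorem~\ref{thrm-neg}.
\end{exa}

\section{Coincidence of removable sets and the null sets of all copulas}\label{Sec-Null}

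Since $\gamma\le\kappa$, a removable set is null for every copula. In this section we examine the converse. A set has \emph{$\sigma$-finite length} if it is a countable union of sets of finite one-dimensional Hausdorff measure $\mathcal H^1$.

\begin{thrm}\label{thrm-length}
Let $S\subseteq\I^2$ be a closed set of $\sigma$-finite length. Then $S$ is removable if and only if $\mu_C(S)=0$ for every copula $C$.
\end{thrm}
\begin{proof}
Only sufficiency remains to be proved. Suppose that $\gamma(S)=0$. By~\eqref{eq-Kel} there are Borel null sets $X,Y$ with $S\subseteq(X\times\I)\cup(\I\times Y)$. So $S$ is a countable union of Borel sets of finite length, each contained in $X\times\I$ or in $\I\times Y$. By the inner regularity of finite Borel measures,
\[
S=Z\cup\bigcup_jK_j,
\]
where $\mathcal H^1(Z)=0$ and each $K_j$ is compact with a null projection on one of the axes. In particular $\kappa(K_j)=0$.

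Let $\epsilon>0$. Cover $Z$ by open axis-parallel squares $P_1,P_2,\dots$ whose sides add up to less than $\epsilon$. The closed set $S'=S\setminus\bigcup_iP_i$ lies in $\bigcup_jK_j$. Hence $\kappa(S')=0$ by Corollary~\ref{corl-union} and Theorem~\ref{thrm-rem}. Lemma~\ref{lemm-kappa}(iii) gives an open set $U\supseteq S'$ with $\kappa(U)<\epsilon$.

By compactness, $S\subseteq U\cup P_1\cup\dots\cup P_m$ for some $m$. Applying Lemma~\ref{lemm-kappa}(iv) successively to the rectangles $\overline{P_i}\cap\I^2$, we get $\kappa(S)<4\epsilon$. Therefore $\kappa(S)=0$.
\end{proof}

For rectifiable curves, monotone or not, the condition says that almost all tangents are horizontal or vertical.

\begin{corl}
Let $x,y\colon\I\to\I$ be Lipschitz. The curve $S=\{(x(t),y(t))\mid t\in\I\}$ is removable if and only if $x'y'=0$ almost everywhere.
\end{corl}
\begin{proof}
The curve has finite length. By Theorem~\ref{thrm-length} and~\eqref{eq-Kel}, it is removable if and only if $\I=E\cup F$ for measurable sets $E,F$ such that $x(E)$ and $y(F)$ are null. By the area formula, a Lipschitz function maps a measurable set onto a null set exactly when its derivative vanishes almost everywhere on that set.
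\end{proof}

We now show that length cannot be replaced in Theorem~\ref{thrm-length} by any Hausdorff measure $\mathcal H^h$ with $h(r)=o(r)$. The construction has two known ingredients. One is the existence of ASMs whose nonzero entries lie in very few lines, due to Brualdi et al.~\cite{BKMS13}. The other is the repeated substitution of signed matrices into one another, as used in~\cite{FRU11}.

\begin{thrm}\label{thrm-example}
Let $h\colon[0,\infty[\,\to[0,\infty[$ be continuous and increasing, with $h(r)/r\to0$ as $r\to0$. There is a closed set $S\subseteq\I^2$ such that
\begin{itemize}
\item[\rm(i)] $\mathcal H^h(S)=0$;
\item[\rm(ii)] $\mu_C(S)=0$ for every copula $C$;
\item[\rm(iii)] some quasi-copula gives volume $0$ to every rectangle disjoint from $S$;
\item[\rm(iv)] $\kappa(S)=1$, so that $S$ is not removable.
\end{itemize}
\end{thrm}
\begin{proof}
For $k\ge1$ put $u_j=j(k+1)$. Define a matrix $A_k$ of order $k(k+2)$ with entries
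\[
\begin{array}{lll}
-1&\text{at }(u_i,u_j),&1\le i,j\le k,\\[1mm]
+1&\text{at }(u_i,u_j+i)\text{ and }(u_j+i,u_i),\quad&1\le i\le k,\ 0\le j\le k,
\end{array}
\]
and zeros elsewhere. A line with index $u_i$ has its nonzero entries at the positions
\[
i<u_1<u_1+i<\dots<u_k<u_k+i,
\]
with signs $+,-,+,\dots,-,+$. Every other line has a single nonzero entry, equal to $+1$. So $A_k$ is an ASM. It has $3k^2+2k\le3k(k+2)$ nonzero entries, and they lie in the union of $k$ rows and $k$ columns.

The Kronecker product of two ASMs is an ASM. Indeed, the nonzero entries of each of its lines form copies of a sequence $+,-,\dots,+$, multiplied in turn by $+1,-1,\dots,+1$. Hence $B_m=A_{k_1}\otimes\dots\otimes A_{k_m}$ is an ASM, of order $n_m=\prod_{i\le m}k_i(k_i+2)$. We choose $k_m\ge m$ successively so large that
\[
3^mn_m\,h(\sqrt2/n_m)<1/m.
\]
Let $S_m$ be the union of the cells on which $B_m$ is nonzero. These compact sets decrease. Put $S=\bigcap_mS_m$.

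(i) The set $S_m$ consists of at most $3^mn_m$ squares of diameter $\sqrt2/n_m$. The choice of $k_m$ gives $\mathcal H^h(S)=0$.

(ii) The last factor of $B_m$ shows that $S_m$ lies in vertical and horizontal strips of total width $2/(k_m+2)$. This tends to $0$.

(iii) Let $Q$ be the uniform limit of a subsequence of $(Q_{B_m})$. A rectangle disjoint from $S$ is disjoint from $S_m$ for all large $m$, so its volume under $Q$ is $0$.

(iv) Take an admissible cover $R_1,\dots,R_p$ of $S$. By (iii) and continuity, all free cells have volume $0$ under $Q$. So~\eqref{eq-free} and~\eqref{eq-basic} give
\[
1=V_Q(\I^2)=\sum_iV_Q(R_i)\le\sum_iw(R_i).\qedhere
\]
\end{proof}

\begin{exa}
Take $h(r)=r/\log(1/r)$ for small $r$. Then $S$ has Hausdorff dimension at most $1$. By Theorem~\ref{thrm-length} it does not have $\sigma$-finite length, so its dimension is exactly $1$. For this set $\gamma(S)=0$ and $\kappa(S)=1$, the largest possible gap between the two quantities.
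\end{exa}

\section{Characterization of the curves along which $\CC_\Gamma$ always has a greatest element}\label{Sec-Curve}

We return to the setting of~\cite{OSZ24} and first compute $\kappa$ for the graph of $\phi$. We shall use that a continuous function $f$ of bounded variation satisfies
\begin{equation}\label{eq-TV}
\VV_s^t(f)=\int_s^t|f'|\,\dd\lambda+|\sigma_f|([s,t]),
\end{equation}
where $\sigma_f$ is the singular part of the Lebesgue--Stieltjes measure $\dd f$. Such measures were applied to curves that are not absolutely continuous by Ouyang and Zhang~\cite{OZ26}, in their work on absolutely continuous copulas with a given section.

\begin{prot}\label{prot-graph}
For every $\phi\in\Phi$,
\[
\kappa(L_\phi)=\int_0^1\min\{1,\phi'\}\,\dd\lambda=1-\tfrac12\VV_0^1(\phi-{\rm id}).
\]
\end{prot}
\begin{proof}
The second equality follows from~\eqref{eq-TV} and $\sigma_\phi(\I)=1-\int_0^1\phi'\,\dd\lambda$.

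A partition $\{t_i\}$ of $\I$ gives the admissible cover of $L_\phi$ by the rectangles $[t_{i-1},t_i]\times[\phi(t_{i-1}),\phi(t_i)]$. Its cost is
\[
1-\tfrac12\sum_i\big|\phi(t_i)-\phi(t_{i-1})-(t_i-t_{i-1})\big|.
\]
Hence $\kappa(L_\phi)\le1-\frac12\VV_0^1(\phi-{\rm id})$.

Conversely, let $\mu$ be the image of the measure $\min\{1,\phi'\}\,\dd\lambda$ under $t\mapsto(t,\phi(t))$. Since $\int_s^t\phi'\,\dd\lambda\le\phi(t)-\phi(s)$, we have $\mu(R)\le w(R)$ for all rectangles $R$. Lemma~\ref{lemm-kappa}(ii) gives the reverse inequality.
\end{proof}

For an individual section, Theorem~\ref{thrm-OSZ} can be turned into a condition on derivatives. For $\phi={\rm id}$ it is the criterion of~\cite{KMS24}.

\begin{prot}\label{prot-der}
Let $\phi\in\Phi$, $\Gamma\in\Delta_\phi$ and $\Omega=\{t\mid\Gamma(t)<\min\{t,\phi(t)\}\}$. Then $\bar C_\Gamma$ is a copula if and only if
\[
\phi'\,\Gamma'\,(1+\phi'-\Gamma')=0\quad\text{almost everywhere on }\Omega.
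\]
\end{prot}
\begin{proof}
Put $\theta=\min\{1,\phi',\Gamma',1+\phi'-\Gamma'\}$. Then $\theta\ge0$ almost everywhere, and the condition says that $\theta=0$ almost everywhere on $\Omega$.

From $0\le\dd\Gamma\le\lambda+\dd\phi$ we get $0\le\sigma_\Gamma\le\sigma_\phi$, and so $|\sigma_{\hat\Gamma}|+|\sigma_{\tilde\Gamma}|=\sigma_\phi$. The singular parts therefore cancel in the number $v_4$ of Theorem~\ref{thrm-OSZ}. Using~\eqref{eq-TV} and the identity $|p|+|q|=\max\{|p+q|,|p-q|\}$, we obtain
\[
v_4=\frac12\int_s^t\big(|1-\Gamma'|+|\phi'-\Gamma'|-1-\phi'\big)\,\dd\lambda=-\int_s^t\theta\,\dd\lambda.
\]

\emph{Sufficiency:} If $[s,t]\subseteq\Omega$, then $v_4=0$. Otherwise $\hat\Gamma$ or $\tilde\Gamma$ has a zero in $[s,t]$, and then $v_2\ge0$ or $v_3\ge0$.

\emph{Necessity:} If the condition fails, there is $t_0\in\Omega$ such that $\int_s^t\theta\,\dd\lambda>0$ whenever $s<t_0<t$. As $s,t\to t_0$, the numbers $v_1,v_2,v_3$ tend to $-\hat\Gamma(t_0)-\tilde\Gamma(t_0)$, $-\hat\Gamma(t_0)$ and $-\tilde\Gamma(t_0)$. These limits are negative. So all four numbers are negative for a short interval around $t_0$, and $\bar C_\Gamma$ is not a copula.
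\end{proof}

It follows that one section, that of the independence copula, decides whether all sections along a curve admit a greatest copula.

\begin{thrm}\label{thrm-curve}
For $\phi\in\Phi$ the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\phi'=0$ almost everywhere;
\item[\rm(ii)] $L_\phi$ is removable;
\item[\rm(iii)] the $\phi$-splice of any two copulas with the same section along $L_\phi$ is a copula;
\item[\rm(iv)] $\CC_\Gamma$ has a greatest element for every $\Gamma\in\Delta_\phi$;
\item[\rm(v)] $\CC_\Gamma$ has a greatest element for $\Gamma(t)=t\phi(t)$.
\end{itemize}
\end{thrm}
\begin{proof}
Proposition~\ref{prot-graph} and Theorem~\ref{thrm-rem} show that (i) implies (ii). A $\phi$-splice is a quasi-copula, since each horizontal or vertical line crosses $L_\phi$ once and the two copulas agree there. It belongs to $\QQ(L_\phi)$, so (ii) implies (iii). By Theorem~\ref{thrm-OSZ}, (iii) implies (iv), and (v) is a special case of (iv).

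For $\Gamma(t)=t\phi(t)$ we have $\Omega=\,]0,1[$, and almost everywhere
\[
\Gamma'=\phi+t\phi'>0,\qquad1+\phi'-\Gamma'=(1-\phi)+(1-t)\phi'>0.
\]
So (v) implies (i) by Proposition~\ref{prot-der}.
\end{proof}

Proposition~4.6 of~\cite{OSZ24} states that $\bar C_\Gamma$ is a copula if $\Gamma'\in\{0,1+\phi'\}$ almost everywhere on $\Omega$, and its authors ask whether the converse is true. The answer depends on the curve.

\begin{corl}
Let $\phi\in\Phi$. This converse holds for all $\Gamma\in\Delta_\phi$ if and only if $\phi'>0$ almost everywhere.
\end{corl}
\begin{proof}
Sufficiency follows from Proposition~\ref{prot-der}. Suppose that $E=\{t\mid\phi'(t)=0\}$ has positive measure. Put $\Gamma_0(t)=t\phi(t)$ and $\nu=\lambda+\dd\phi$. Since $\Gamma_0(t)<\min\{t,\phi(t)\}$ on $]0,1[$, there is an increasing sequence $(t_i)_{i\in\mathbb Z}$, with limits $0$ and $1$, such that $\Gamma_0(t_{i+1})<\min\{t_i,\phi(t_i)\}$.

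As $\dd\Gamma_0\le\nu$ and $\nu$ has no atoms, we can choose $c_i\in[t_i,t_{i+1}]$ with
\[
\nu([t_i,c_i]\setminus E)=\dd\Gamma_0([t_i,t_{i+1}]\setminus E).
\]
Let $\Gamma$ be the distribution function of the measure that equals $\dd\Gamma_0$ on $E$, equals $\nu$ on $\bigcup_i[t_i,c_i]\setminus E$, and vanishes elsewhere. Then $0\le\dd\Gamma\le\nu$ and $\Gamma(t_i)=\Gamma_0(t_i)$ for all $i$. Hence $\Gamma\in\Delta_\phi$ and $\Omega=\,]0,1[$.

Almost everywhere off $E$ we have $\Gamma'\in\{0,1+\phi'\}$, so $\bar C_\Gamma$ is a copula by Proposition~\ref{prot-der}. Almost everywhere on $E$, however, $\Gamma'=\phi$ lies strictly between $0$ and $1+\phi'=1$.
\end{proof}

\end{document}
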